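# Worst-Case Fairness of Hourly Billing with Quadratic Costs: the Population and the Individual

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hourly proportional billing is regarded as fair because, in simulations, equilibrium bills are nearly proportional to the consumers' externalities on the optimal system cost. We ask how far apart the two can be. We assume quadratic costs with nonnegative coefficients and no constant term, and allow arbitrary energy and power constraints. For the whole population, the fairness index is at most $6-4\sqrt2\approx0.343$, plus a term that vanishes when all consumers are small. No mechanism that charges each hour's cost to that hour's consumers has a smaller constant. For a single consumer, no constant bound exists. With $H$ hours and enough consumers, the worst ratio of bill to externality is $\frac12\sqrt H+O(1)$, and the worst inverse ratio is exactly $2^H$. If all hours have the same quadratic coefficient, these ratios become $(1+o(1))\frac{\ln H}{2\ln\ln H}$ and $2^{(1+o(1))\sqrt{2\log_2H}}$.

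## I. Introduction

In a Demand Side Management program, consumers schedule their flexible appliances in response to a billing rule. Participation is voluntary, so each of them needs some assurance that the bill reflects the cost he causes.

The daily proportional (DP) billing of Mohsenian-Rad *et al.* [1] leads to optimal schedules, but its cost shares ignore the time of consumption. Baharlouei *et al.* [2]–[4] proposed hourly proportional (HP) billing, together with a fairness index that compares bills with externalities. Jacquot, Beaude, Gaubert and Oudjane [5], [6] bounded the price of anarchy of HP. On residential data, they measured a fairness index of about 1% for HP and 3% for DP [5]. The efficiency of HP thus has a worst-case guarantee. To our knowledge its fairness index has none, although fairness is the reason for adopting it.

In this paper, we look for such a guarantee in the quadratic model of [5]. Since the index is a sum over consumers and can hide the treatment of any one of them, we also look for an individual guarantee.

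The difficulty is that a bill is read at an equilibrium, whereas an externality is the difference between two optima with different populations. Work on unfairness in routing [7], [8] concerns the latencies of infinitesimal users in an optimal flow. Closer to our individual question are the makespan bounds for unsplittable jobs on $m$ restricted links, which are of order $\log m/\log\log m$ for identical links and of order $m$ for related links [9], [10]. For equal quadratic coefficients, we adapt the layer counting and layered examples of that literature (see also [11]). Our bounds on the index build on the variational technique of [12], [13].

We obtain two kinds of results. First, the fairness index is bounded independently of the numbers of consumers and hours, with a constant that is sharp for small consumers. Second, we determine how the worst individual overcharge and undercharge grow with the number of hours. The two differ widely: one is a square root and the other an exponential.

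Section II presents the game and Section III the fairness indicators. Section IV treats the population and Section V the individual. Section VI gives the instances that prove the lower bounds.

## II. Energy Consumption Game

### A. Constraints and costs

There are $N$ users and $H$ hours. Each user owns some appliances and has positive total demand. The schedule of appliance $a$ satisfies
$$\sum_h x_a^h=E_a,\qquad 0\le x_a^h\le\bar x_a^h .$$
This covers the lower power bounds of [5], since a mandatory load is an appliance available in one hour only. We write $x_n^h$ for the load of user $n$, $x_n=(x_n^h)_h$, and $x^h=\sum_nx_n^h$. Dot products are taken over hours.

Throughout the paper, the cost of hour $h$ is
$$C_h(\ell)=\alpha_h\ell+\beta_h\ell^2,\qquad \alpha_h\ge0,\quad\beta_h>0. \tag{1}$$
The unit price is $c_h(\ell)=\alpha_h+\beta_h\ell$, and we call $\beta_h$ its *slope*. Under HP, user $n$ pays $b_n=p\cdot x_n$, where $p_h=c_h(x^h)$.

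### B. Equilibrium and optimum

The Nash equilibria are the minimizers of a potential that is strictly convex in the users' loads (see [12]). Equilibrium bills therefore exist and are unique. From now on, $x$ is an equilibrium and $y$ is a schedule of minimum total cost $\mathcal C^*$. The marginal bills at $x$ and the marginal costs at $y$ are
$$\lambda_n^h=p_h+\beta_hx_n^h,\qquad q_h=\alpha_h+2\beta_hy^h .$$
By convexity, $x$ and $y$ are characterized by the following conditions, for every user $n$ and every appliance $a$ of $n$:
$$x_a^h>0,\ x_a^k<\bar x_a^k\ \Rightarrow\ \lambda_n^h\le\lambda_n^k, \tag{2}$$
$$y_a^h>0,\ y_a^k<\bar x_a^k\ \Rightarrow\ q_h\le q_k. \tag{3}$$

The *exchange graph* of two schedules $x,y$ has an arc $h\to k$ labelled $a$ whenever $x_a^h>y_a^h$ and $x_a^k<y_a^k$. The arc belongs to the owner of $a$. For each appliance, the total excess equals the total deficit. Hence, for any two schedules,
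$$w\cdot(x_n-y_n)\le0\quad\text{if $w_h\le w_k$ on every arc $h\to k$ of $n$.} \tag{4}$$
For the equilibrium and the optimum, (2) and (3) show that every arc $h\to k$ of $n$ satisfies
$$\lambda_n^h\le\lambda_n^k,\qquad q_h\ge q_k. \tag{5}$$

## III. Measuring Fairness

### A. Collective and individual indicators

The *externality* of $n$ is $V_n=\mathcal C^*-\mathcal C^*_{-n}$, where $\mathcal C^*_{-n}$ is the optimal cost without $n$. Let $B=\sum_nb_n$ and $V=\sum_nV_n$. A set of users written as a subscript denotes a sum over that set.

**Definition 1** (Fairness index [4], [5]).
$$F=\sum_n\left|\frac{b_n}{B}-\frac{V_n}{V}\right|\in[0,2].$$

**Definition 2** (Overcharge and undercharge). $R^+(N,H)$ and $R^-(N,H)$ are the suprema of $b_n/V_n$ and $V_n/b_n$ over all users in all instances with at most $N$ users and $H$ hours. $R^+_=(H)$ and $R^-_=(H)$ are the same suprema for equal slopes and any number of users.

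The experiments of [5] have equal slopes.

DP billing, which shares the cost in proportion to daily energy, has no guarantee of either kind. Take one user with fixed load $1$ in an hour of price $\ell/r$, and another with fixed load $1/r$ in an hour of price $r^2\ell$. As $r\to\infty$, the index tends to $2$ and both ratios diverge.

### B. Basic estimates

Let $D_n=\sum_h\beta_h(y_n^h)^2$ and $D=\sum_nD_n$.

**Lemma 1.** *For every user $n$,*
$$q\cdot y_n-D_n\le V_n\le q\cdot y_n\le q\cdot x_n,\qquad b_n\le p\cdot y_n+\tfrac14D_n .$$

*Proof.* Deleting $y_n$ from $y$ saves exactly $q\cdot y_n-D_n$, which gives the first inequality. By (3), each $y_m$ minimizes the product with $q$ among the feasible loads of $m$. This gives the third. By convexity, any schedule $z$ without $n$ then costs at least
$$\mathcal C^*+\sum_{m\ne n}q\cdot(z_m-y_m)-q\cdot y_n\ge \mathcal C^*-q\cdot y_n,$$
which gives the second. The last is standard [12]: combine $\lambda_n\cdot(y_n-x_n)\ge0$ with $u(v-u)\le v^2/4$. ∎

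Summing over users gives $\mathcal C^*\le V\le2\mathcal C^*$. Using $uv+v^2/4\le u^2/3+v^2$, it also gives the known bound $B\le\frac32\mathcal C^*$. Thus $\frac23\le V/B\le2$, and normalizing the individual ratios as in Definition 1 would change them by a factor of at most two.

## IV. The Population: a Bounded Fairness Index

### A. Statement

Define the price elasticity and the concentration of demand at the optimum by
$$\theta=\max_{h:\,y^h>0}\frac{\beta_hy^h}{\alpha_h+\beta_hy^h}\le1,\qquad\omega=\frac DV .$$
The number $\theta$ is at most the parameter that controls the price of anarchy in [5, Thm. 2]. If no user holds more than a fraction $\varepsilon$ of the optimal load of any hour, then $D\le\varepsilon\theta\,\mathcal C^*$, and so $\omega\le\varepsilon\theta$. Let
$$\varphi(K)=2\,\frac{\sqrt K-1}{\sqrt K+1},\qquad\text{so that }\varphi(2)=6-4\sqrt2 .$$

**Theorem 1.** *Assume costs of the form (1).*

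1. *HP satisfies $F\le\varphi(1+\theta)+3\omega$ and $F\le5/6$.*
2. *For every $\theta\in(0,1]$, there is a sequence of instances with elasticity $\theta$ and $\omega\to0$ on which $F\ge\varphi(1+\theta)-o(1)$. This holds for every mechanism that charges each hour's cost to the users consuming in that hour.*
3. *For every integer $k\ge1$, there is an instance with $\omega\le1/k$ on which HP has $F\ge\varphi(2)+1/(50k)$.*

In the limit of small users, HP therefore has the best worst-case index among hourly mechanisms. Part 3 shows that the term $3\omega$ cannot be replaced by $o(\omega)$. We prove part 1 here, and parts 2 and 3 in Section VI-A.

### B. Proof of the upper bounds

Put $K=1+\theta$, $X_h=\beta_hx^h$, $Y_h=\beta_hy^h$ and $\Delta=q-p=2Y-X$. The definition of $\theta$ gives $\theta q\ge KY$, that is, $q/K\le q-Y$. Lemma 1 then yields
$$b_n-V_n\le-\Delta\cdot y_n+\tfrac54D_n, \tag{6}$$
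$$V_n/K-b_n\le(Y-X)\cdot x_n, \tag{7}$$
$$M_n:=\Delta\cdot(x_n-y_n)+\tfrac14D_n\ \ge\ q\cdot(x_n-y_n)\ \ge\ 0. \tag{8}$$

With fixed loads, we would have $b_n\le V_n\le Kb_n$. Both inequalities can fail for flexible users, but the following combinations survive.

**Lemma 2.** *Let $(S,T)$ be a partition of the users. Set $P=b_S-V_S$, $Q=V_T/K-b_T$, $\kappa=3-2\sqrt2$ and $\gamma=\kappa\theta/K$. Then*
$$\text{(a) }P\le\tfrac32D,\qquad\text{(b) }P+2Q\le\tfrac32D,\qquad\text{(c) }Q-\gamma V_S\le(\tfrac14+\gamma)D .$$

*Proof.* (a) By (5), we may apply (4) to $w_h=(\lambda_n^h-q_h)_+$. This weight exceeds $(-\Delta_h)_+$ by an amount in $[0,\beta_hx_n^h]$. Hence $(-\Delta)_+\cdot(x_n-y_n)\le D_n/4$. Where $\Delta_h<0$, we have $x^h-y^h>y^h$. Summing over all users thus gives $\sum_h(-\Delta_h)_+y^h\le D/4$. Now sum (6) over $S$.

(b) For $n\in S$, add $M_n$ to the right side of (6). For $n\in T$, add $M_n$ to the right side of (7) and double. We obtain
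$$P+2Q\le\Delta\cdot x_S+2(Y-X+\Delta)\cdot x_T-2\Delta\cdot(y_S+y_T)+\tfrac32D .$$
The contribution of hour $h$ to the dot products is affine in the share of $S$ in $x^h$. Multiplied by $\beta_h$, it equals $-\Delta_h^2$ at share one and $-4(X_h-Y_h)^2$ at share zero. It is therefore nonpositive.

(c) For $n\in S$, Lemma 1, (8), $\gamma\le1$ and $\gamma q\ge\kappa Y$ give $-\gamma V_n\le M_n-\kappa Y\cdot x_n+\gamma D_n$. For $n\in T$, add $M_n$ to the right side of (7). Then
$$Q-\gamma V_S\le\sum_n\Delta\cdot(x_n-y_n)-\kappa Y\cdot x_S+(Y-X)\cdot x_T+(\tfrac14+\gamma)D .$$
We conclude as in (b). The two extreme values are now $-(X_h-\sqrt2Y_h)^2$ and $-2(X_h-Y_h)^2$. ∎

*Proof of Theorem 1, part 1.* Let $S=\{n:b_n/B>V_n/V\}$, with complement $T$. Put $s=b_S/B$ and $\sigma=V_S/V$, so that $F=2(s-\sigma)$.

*First bound.* Let $\mu=(3s-2)_+$. Add (a), (b) and (c) with the nonnegative weights $1-s-\frac{s-\mu}2$, $\frac{s-\mu}2$ and $\mu$. The bills cancel because $(1-s)b_S=sb_T$. With $\rho=s/K+1-s+\mu\gamma$, what remains is
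$$V\left(\frac sK-\rho\sigma\right)\le\left(\tfrac32(1-s)+\tfrac\mu4+\mu\gamma\right)D\le\tfrac32\rho D,$$
where we used $\mu\le s$ and $K\le2$. Set $g=1-s+\kappa\mu$. Then $K\rho=1+\theta g$, so
$$s-\sigma\le\frac{\theta sg}{1+\theta g}+\frac32\omega .$$
Since $\varphi(K)/2=\theta/(1+\sqrt K)^2$, it suffices to prove that
$$\Psi:=1+(K-1)g-sg(1+\sqrt K)^2\ge0 .$$

If $s\le2/3$, then $g=1-s$ and $\Psi=(s-\sqrt K(1-s))^2$.

If $s>2/3$, then $\partial\Psi/\partial K=g\,(1-s(1+K^{-1/2}))<0$ on $[1,2]$, so we may take $K=2$. We have $(1+\sqrt2)^2=1/\kappa$ and $(1-3\kappa)s=1-2\kappa-g$, whence
$$\kappa(1-3\kappa)\Psi=g^2-(1-3\kappa+3\kappa^2)g+\kappa(1-3\kappa).$$
This quadratic is positive, because $(1-3\kappa+3\kappa^2)^2<0.33<4\kappa(1-3\kappa)$.

*Second bound.* We may assume $s\ge5/12$. Take the positive multipliers
$$\nu=s-\tfrac14,\qquad\delta=\tfrac s2-\tfrac1{32s},\qquad\zeta=\tfrac54-s+\tfrac1{16s}.$$
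From $b_S=sB$, Lemma 1 and $D_S\le Y\cdot y_S$, we get
$$\delta V_T-\zeta V_S\le\left(p+\tfrac14Y-\zeta(q-Y)\right)\cdot y_S+\delta q\cdot y_T-sB+\nu\sum_nq\cdot(x_n-y_n).$$
The contribution of hour $h$ to the right side is affine in the share of $S$ in $y^h$. Multiplied by $\beta_h$, and omitting the index $h$, its values at shares one and zero are
$$-\frac{(sX-(s+\frac14)Y)^2}s-\alpha\left(\frac X4+\frac Y{16s}\right),\qquad-\frac{(sX-\nu Y)^2}s-\alpha\left(\frac X4+\frac{\nu^2Y}{2s}\right).$$
Both are nonpositive. Consequently
$$\sigma\ge\frac\delta{\delta+\zeta}=\frac{16s^2-1}{1+40s-16s^2}\ge\frac{16s^2-1}{17+8s}>s-\frac5{12}.$$
The last inequality reads $96s^2-164s+73>0$, and this quadratic has negative discriminant. ∎

## V. The Individual: Overcharge and Undercharge

### A. Statements

**Theorem 2.** *For costs of the form (1),*
$$\frac12\min\left(\sqrt H,\left\lfloor \frac N2\right\rfloor\right)\le R^+(N,H)\le\min\left(\frac{\sqrt H}2+\frac43,\ \frac{N+1}2\right).$$
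*For equal slopes, $R_=^+(H)\le(k_H+3)/2$, where $k_H$ is the largest integer with $k_H!\le H$. Moreover, $R^+_=(H)\sim\frac{\ln H}{2\ln\ln H}$ as $H\to\infty$.*

**Theorem 3.** *For costs of the form (1), $R^-(N,H)\le2^H$, with equality if $N\ge3$. For equal slopes, $R_=^-(H)\le8\cdot2^{\sqrt{2\log_2H}}$. Moreover, $\log_2R^-_=(H)\sim\sqrt{2\log_2H}$ as $H\to\infty$.*

For $H=24$ and $N\ge10$, the worst overcharge factor lies between $2.44$ and $3.79$, while the worst undercharge factor is $2^{24}$. We prove the upper bounds here and the lower bounds in Section VI.

### B. Upper bounds on the overcharge

Fix a user $n$, and let $\Lambda$ be any applicable one of the three upper bounds in Theorem 2. We write $V_n$ and $b_n$ as integrals over price levels, and compare them level by level.

*Step 1: two integrals.* Add a fictitious hour $0$ with cost $t\ell$, open only to the appliances of $n$ and without power limit. Let $G(t)$ be the optimal cost of this extended problem. The function $G$ is concave and Lipschitz, $G(0)=\mathcal C^*_{-n}$, and by compactness $G(t)\to\mathcal C^*$ as $t\to\infty$. Thus
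$$V_n=\int_0^\infty G'(t)\,dt .$$
For any minimizer $z$, the load $z^0$ is a supergradient of $G$ at $t$. It equals $G'(t)$ wherever the derivative exists.

The bill of $n$ in hour $h$ is the integral of $p_h-\beta_hx_n^h+2\beta_h\xi$ over $\xi\in[0,x_n^h]$. Let $v_h(\tau)$ be the length of the subinterval where this nonnegative integrand exceeds $\tau$, and let $v=\sum_hv_h$. Then
$$b_n=\int_0^\infty v(\tau)\,d\tau .$$

We claim that $v(\tau)\le G'(t)$ whenever $\tau>\Lambda t>0$ and $G'(t)$ exists. Integrating along $\tau=\Lambda't$ and letting $\Lambda'\downarrow\Lambda$ then gives $b_n\le\Lambda V_n$.

To prove the claim, suppose that $v(\tau)>G'(t)$, and choose the unit of money so that $t=2$. We must show that $\tau\le2\Lambda$.

*Step 2: an ordered set of hours.* Form a schedule $\tilde x$ from $x$ by moving, for each $h$, an amount $v_h(\tau)$ of the load of $n$ from hour $h$ to hour $0$. Let $\tilde p_h$ and $\tilde\lambda_m^h$ be the resulting prices and marginal bills in the real hours, and let $U=\{h\ne0:\lambda_n^h>\tau\}$. We have $\tilde\lambda\le\lambda$. Real hours outside $U$ are unchanged, and $\tilde\lambda_n^h\ge\tau$ for $h\in U$.

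Let $z$ be a minimizer of the extended problem that is closest to $\tilde x$ in $\ell^1$ distance on appliance schedules. The exchange graph of $(\tilde x,z)$ is acyclic. Otherwise, shifting a small amount around a cycle would bring $z$ closer to $\tilde x$ without changing any hourly total. By (3) for the extended problem, marginal costs at $z$ do not increase along arcs. Hence
$$\alpha_h+2\beta_hz^h\le2\quad\text{for every real hour $h$ reachable from }0. \tag{9}$$

Since $\tilde x^0>z^0$, there is an arc $0\to k$, labelled by an appliance $a$ of $n$. This appliance has $x_a^h>0$ for some $h\in U$. If $k\notin U$, then $x_a^k=\tilde x_a^k<\bar x_a^k$, and (2) gives $\lambda_n^k\ge\lambda_n^h>\tau$, a contradiction. So some hour of $U$ is reachable from $0$.

By acyclicity, we can choose such an hour $h^*$ from which no other hour of $U$ is reachable. Let $W$ consist of $h^*$ and the hours reachable from it. Then $0\notin W$, and every arc starting in $W$ ends in $W\setminus U$. Condition (2) therefore applies to each such arc $h\to k$. If $m$ is its owner,
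$$\tilde\lambda_m^h\le\lambda_m^h\le\lambda_m^k=\tilde\lambda_m^k. \tag{10}$$

Number the hours of $W$ as $1,2,\dots$ so that arcs go from larger to smaller indices. Put $u_m^i=\beta_i\tilde x_m^i$, so that $\tilde p_i=\alpha_i+\sum_mu_m^i$ and $\tilde\lambda_m^i=\tilde p_i+u_m^i$. Call $m$ *settled* at $i$ if $\tilde x_m^i\le z_m^i$. We have two properties.

- **(A)** The sum of the $u_m^i$ over users settled at $i$ is at most $\beta_iz^i\le1$, and $\alpha_i+\beta_iz^i\le2$. This follows from (9).
- **(B)** A user $m$ unsettled at $i$ is settled at some $k<i$ with $\tilde\lambda_m^i\le\tilde\lambda_m^k$. Indeed, an unsettled user owns an outgoing arc, so we can follow his arcs until he is settled and use (10).

Let $L$ be the largest $\tilde\lambda_m^i$ over all users and all $i\in W$. Since $h^*\in U$, we have $\tau\le L$. By (B), $L$ is attained at a settled pair, so (A) gives $L\le1+\max_W\tilde p_i$. It remains to show $L\le2\Lambda$.

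*Step 3: the bound in $H$.* We prove by induction that $\tilde p_i\le\sqrt i+\frac53$. Suppose that $i$ is the first index where this fails. Assign each user $m$ unsettled at $i$ to an hour $k<i$ given by (B). Then
$$u_m^i\le u_m^k+\tilde p_k-\tilde p_i\le u_m^k-(\sqrt i-\sqrt k).$$
By (A), the users assigned to a given $k$ together contribute at most $(1+\sqrt k-\sqrt i)_+$ to $\tilde p_i$. Therefore
$$\tilde p_i\le2+\sum_{k<i}(1+\sqrt k-\sqrt i)_+\le2+\int_0^i(1+\sqrt\xi-\sqrt i)_+\,d\xi=\sqrt i+\frac53,$$
a contradiction. Hence $L\le\sqrt H+\frac83$.

*Step 4: the bound in $N$.* Let $(m,i)$ be a settled pair attaining $L$. Every user $m'$ has $u_{m'}^i\le u_m^i\le\beta_iz^i$. By (9), $L\le\alpha_i+(N+1)\beta_iz^i\le N+1$.

*Step 5: equal slopes.* Let $\beta$ be the common slope, and let $J_j$ count the hours of $W$ with $\tilde p_i\ge j$. Fix an integer $j\ge2$. By (10), we may apply (4) to the indicator of $\{i\in W:\tilde\lambda_m^i\ge j\}$. Summing over users gives
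$$\sum_{i\in W}\ \sum_{m:\,\tilde\lambda_m^i\ge j}(u_m^i-\beta z_m^i)\le0 .$$
We bound the inner sum using (A).

- If $\tilde p_i\ge j$, all users appear and the sum is at least $j-2$.
- If $j-1\le\tilde p_i<j$, it is at least $-1$.
- If $\tilde p_i<j-1$, it is nonnegative, since every user who appears has $u_m^i>1$.

Thus $(j-1)J_j\le J_{j-1}$, and so $(j-1)!\,J_j\le H$. It follows that $J_{k_H+2}=0$ and $L\le k_H+3$. ∎

### C. Upper bounds on the undercharge

Since $V_n\le q\cdot x_n$ and $b_n=p\cdot x_n$, it suffices to compare $q_h$ with $p_h$ for each hour $h$.

Consider the hours from which $h$ can be reached in the exchange graph of $(x,y)$, including $h$. Apply (4) to minus the indicator of this set, and sum over users. This shows that one of these hours, say $h_0$, has $y^{h_0}\le x^{h_0}$, and hence $q_{h_0}\le2p_{h_0}$. Along an arc $i\to k$ of a user $m$, (5) gives $q_k\le q_i$ and $p_i\le\lambda_m^i\le\lambda_m^k\le2p_k$. A shortest path from $h_0$ to $h$ has at most $H-1$ arcs, so $q_h\le2^Hp_h$.

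Now assume a common slope $\beta$. We may suppose $q_h>0$ and rescale so that $q_h=2$. Let $I(\tau)$ count the hours $k$ with $q_k\ge2$ and $p_k\le\tau$. By (4) and (5),
$$\sum_{k:\,q_k\ge2}\ \sum_{m:\,\lambda_m^k\le\tau}\beta\,(y_m^k-x_m^k)\le0 .$$
If $p_k\le\tau/2$, all users appear, and the inner sum is at least $(1-\alpha_k/2)-(p_k-\alpha_k)\ge1-\tau$. If $\tau/2<p_k\le\tau$, it is at least $-\tau$. If $p_k>\tau$, it is empty. Hence $I(\tau/2)\le\tau I(\tau)$, and
$$I(2^{-j})\le2^{-j(j-1)/2}H .$$
For $j=\lfloor\sqrt{2\log_2H}\rfloor+2$, the right side is less than one. Thus $p_h>2^{-j}$, and $q_h/p_h\le8\cdot2^{\sqrt{2\log_2H}}$. ∎

## VI. Worst-Case Instances

Throughout this section, $r$ is a positive integer parameter.

### A. The fairness index

*Theorem 1, part 2.* Take two hours with prices $1-\theta+\theta\ell$ and $\sqrt K+\ell/r$, where $K=1+\theta$. Each hour has its own $r$ users, with fixed loads $1/r$. For large $r$ the elasticity is $\theta$, and $\omega\to0$.

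The total bills of the two groups tend to $1$ and $\sqrt K$. Their total externalities tend to $K$ and $\sqrt K$. In the limit, the second group pays a share $\sqrt K/(1+\sqrt K)$ and causes a share $1/(1+\sqrt K)$. Hence $F\ge\varphi(K)-o(1)$. ∎

*Theorem 1, part 3.* Take three hours with prices
$$c_1=2+\frac{2+\ell}r,\qquad c_2=\ell,\qquad c_3=2+\frac1{2k}+\frac1r\left(\ell-\frac12-\frac1{2k}\right).$$
There are $r$ small users, each with energy $3/(2r)$ to split freely between hours 1 and 2. There are $k$ large users, each with energy $1/k$ to split freely between hours 2 and 3. Condition (2) holds when the small users choose hour 2 and the large users split equally. The total bill then tends to $b=5+1/(4k)$.

At the optimum, either $q_2\le q_1\le2+5/r$, or no small user is in hour 2 and $q_2\le2$. Every user could put all his energy in hour 2. By Lemma 1, the total externality is therefore at most $\frac52q_2\le5+o(1)$.

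Let $K'=2b/5=2+1/(10k)$. Add a fourth hour of price $\ell$, with $r$ new identical inflexible users and total cost $b/\sqrt{K'}$. Their total externality tends to $5\sqrt{K'}$. Comparing shares as above gives $F\ge\varphi(K')-o(1)$. Since $\varphi'>0.22$ on $[2,2.1]$, this exceeds $\varphi(2)+1/(50k)$ for large $r$. Finally, $D\le1/k+o(1)$ and $V>2$, so $\omega\le1/k$ for large $r$. ∎

### B. A common construction

In the remaining instances, all $\alpha_h$ vanish. Each hour $i$ is the *home* of one appliance, also denoted $i$, whose power bound in that hour equals its energy $E_i$. An appliance may also be a *guest* in other hours.

We specify an instance by a schedule. The energies are the totals of that schedule, and all power bounds away from home equal the scheduled loads. By (2), the schedule is an equilibrium as soon as no guest faces a higher marginal bill than at home.

**Lemma 3.** *In such an instance, $\min_i2\beta_iE_i\le q_h\le\max_i2\beta_iE_i$ for every $h$.*

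*Proof.* By (3), appliance $i$ uses at the optimum only hours $h$ with $q_h\le q_i$. The set $W$ of hours with largest $q$ thus hosts only appliances whose homes are in $W$. This gives $q_{\max}\sum_W1/(2\beta_i)\le\sum_WE_i$. The hours with smallest $q$ host all the load of their own appliances, which gives the reverse inequality for $q_{\min}$. ∎

### C. Lower bounds in Theorem 2

*Arbitrary slopes.* The bound is trivial for $N=1$. Otherwise, replacing $H$ by $\min(H,\lfloor N/2\rfloor^2)$, we may assume $N\ge2\sqrt H$.

For $j\le i$, put $d_{ji}=(1+\sqrt j-\sqrt i)_+$. With $w=2\sqrt i-1$, this number is positive exactly when $i-j<w$. In that case $\sqrt i+\sqrt j>w$, so $d_{ji}\ge1-(i-j)/w$. The trapezoid inequality for a convex function gives
$$\sum_{j<i}d_{ji}\ge\sum_{l\ge1}\left(1-\frac lw\right)_+\ge\frac{w-1}2=\sqrt i-1 .$$
We can therefore choose $\rho_i\in[0,1]$ with $\rho_i\sum_{j<i}d_{ji}=\sqrt i-1$.

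Let $\beta_i=r^i$. Appliance $j$ has load $1/\beta_j$ at home and load $\rho_id_{ji}/\beta_i$ in each hour $i>j$. Give appliance $H$ to user $n$, and deal the others cyclically to the remaining $N-1$ users. Two appliances that meet in an hour have indices differing by less than $2\sqrt H-1\le N-1$, so they have different owners.

The prices are $p_i=\sqrt i$. The marginal bill of appliance $j$ is $\sqrt j+1$ at home, and at most that wherever it is a guest. The schedule is thus an equilibrium, and $b_n=\sqrt H/\beta_H$. Since $\beta_jE_j\le1+H/r$, Lemmas 1 and 3 give $V_n\le2(1+H/r)/\beta_H$. Letting $r\to\infty$ yields $R^+\ge\frac12\sqrt H$.

*Equal slopes.* Let all slopes be $1$ and let $r\ge2$. The hours form a tree with its root at level $k$. Each hour of level $j$ has $j(r-1)$ children, of level $j-1$. Every appliance has its own user. It has load $1$ at home and, except at the root, load $1/r$ in the parent hour.

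The price at level $j$ is $1+j(1-1/r)$. A non-root appliance of level $j$ has marginal bill $2+j(1-1/r)$ in both of its hours, so this is an equilibrium. The root user pays $1+k(1-1/r)$. By Lemmas 1 and 3, his externality is at most $2(1+1/r)$.

The tree has at most $(k+1)!\,r^k$ hours. For fixed $r$, we can therefore take $k\sim\ln H/\ln\ln H\sim k_H$. Letting $H\to\infty$ and then $r\to\infty$ completes the proof. ∎

### D. Lower bounds in Theorem 3

*Arbitrary slopes.* For $i=1,\dots,k$, set
$$\eta_i=\frac{2^{-i}}r,\qquad u_i=2^{1-i}\left(1+\frac{i-1}r\right),$$
and take slopes $\beta_k=1$ and $\beta_i=\eta_i\beta_{i+1}$ for $i<k$. Appliance $i$ has load $u_i/\beta_i$ at home. For $i<k$, appliance $i+1$ is a guest in hour $i$, with load $\eta_i/\beta_i=1/\beta_{i+1}$. One user owns the odd appliances and another the even ones. We add a third user $n$, with fixed load $\eta_k$ in hour $k$.

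The prices are $p_i=u_i+\eta_i$. The guest in hour $i$ has marginal bill $u_i+2\eta_i=2u_{i+1}$, which is below its marginal bill at home. The schedule is thus an equilibrium, and
$$b_n=p_k\eta_k\le2^{1-k}(1+k/r)\,\eta_k .$$

Every appliance has $\beta_iE_i\ge1$. By Lemma 3, the marginal costs $q'$ at the optimum without $n$ are all at least $2$. The convexity argument of Lemma 1, applied at that optimum, gives $V_n\ge q'_k\eta_k\ge2\eta_k$. Hence
$$\frac{V_n}{b_n}\ge\frac{2^k}{1+k/r}.$$
Taking $k=H$ and $r\to\infty$ proves $R^-(3,H)\ge2^H$.

*Equal slopes.* Take $r=k$ in the same instance. Each $1/\beta_i$ is an integer. Replace hour $i$ by $1/\beta_i$ hours of slope $1$, and divide all loads and power bounds equally among them. Prices and marginal bills are unchanged. By symmetry and convexity, so are the optimal costs with and without $n$.

The ratio is at least $2^{k-1}$, and there are at most $k^{k+1}2^{k^2/2}$ hours. We can therefore take $k\sim\sqrt{2\log_2H}$. ∎

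## VII. Conclusion

For costs of the form (1), the collective fairness of hourly billing has a guarantee that holds under all energy and power constraints. For small users, no hourly mechanism has a better one. The guarantee does not extend to each consumer: a bill can exceed the externality by a factor of about $\frac12\sqrt H$, or fall below it by a factor approaching $2^H$. Our extreme instances use very unequal slopes, and a common slope slows the growth of both ratios without bounding them.

We have not determined the worst fairness index when users are large; Theorem 1 places it between $0.36$ and $5/6$. Costs of higher degree also remain to be studied.
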